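# Learning Kolmogorov-Easy Circuit Expressions with One Round of NP Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove unconditionally that, for infinitely many $n$, Kolmogorov-easy circuit expressions can be learned from membership queries in deterministic time $2^{O(n^{0.79})}$ with non-adaptive access to NP. For formulas the time is $2^{O(\sqrt{n\log n})}$. The underlying theorem also shows that if E=NE, then accepting computations of any NE machine with running time $t$ can be found in time $2^{O(\sqrt t\log t)}$ on infinitely many input lengths. The same method proves that deciding nondeterministic Levin complexity is not in coNP.

## 1 Results

This paper concerns finding witnesses deterministically when all queries to NP must be asked at once, and the consequences for learning and for search in exponential time.

Circuit expressions are regular expressions built from boolean circuits. All we need about them is that membership can be decided in polynomial time. A sequence of expressions or circuits is *Kolmogorov-easy* if its $n$th member is printed in time $n^{O(1)}$ from a seed of $O(\log n)$ bits. A learner knows these bounds and receives $n$. It asks membership queries, and must output an expression that agrees with the target on all words of length at most $n$.

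Balcázar, Buhrman and Hermo [BBH95] gave a polynomial-time learner that uses an NP oracle adaptively. Balcázar and Buhrman related the oracle to hypothesis Q of [AW90], which says that accepting computations of NE machines can be found in time $2^{O(n)}$.

**Theorem 1 ([BB95])** *A polynomial-time learner without an oracle exists exactly when Q holds. If there is a polynomial-time learner with non-adaptive access to NP, then E=NE implies Q.*

That implication fails relative to an oracle [IT89], so adaptivity is necessary in some relativized world. Without oracles, two questions remain. Does a single round of NP queries give any substantial advantage over exhaustive search? And does E=NE help at all in finding witnesses?

With randomness, one round suffices [VV86, BCGL92]. Removing the randomness is known only under lower bounds for nondeterministic circuits; see [KvM02] and the recent discussion in [RW26]. The best known deterministic simulation of nondeterministic time $t$ takes $2^{O(t/\sqrt{\log t})}$ steps [SS26].

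Both questions can be stated in terms of nondeterministic Levin complexity [AKRR11]. Fix an efficient universal nondeterministic machine. A program *produces* $y$ in time $t$ if it has an accepting computation of at most $t$ steps, and every such computation outputs $y$. Let $\mathrm{KNt}(y)$ be the minimum of $|\Pi|+\lceil\log t\rceil$ over programs $\Pi$ that produce $y$ in time $t$.

The closest earlier result is due to Allender and Spakowski [AS12]. They show that every *dense* set in NP∩coNP contains, for each $\eta>0$, infinitely many $y$ with $\mathrm{KNt}(y)\le|y|^\eta$. Hence E=NE speeds up search when there are *many* accepting computations. Recent work on this measure [GHL+26] also treats dense sets, and points to the adaptivity of NP queries as an obstacle. Our main theorem has a larger exponent than that of [AS12], but assumes nothing about the number of witnesses.

Throughout, $\mathcal N$ is an infinite set of positive integers in which the ratio of consecutive members is bounded.

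**Theorem 2** *Let $(C_n)_{n\in\mathcal N}$ be Kolmogorov-easy satisfiable circuits, where $C_n$ has $n$ inputs.*

*(a) If $C_n$ has depth $O(\sqrt n)$, then infinitely many $C_n$ have a satisfying assignment $y$ with $\mathrm{KNt}(y)=O(\sqrt{n\log n})$.*

*(b) Whatever the depth, for every $\delta>(\sqrt{17}-1)/4=0.7807\ldots$, infinitely many $C_n$ have a satisfying assignment $y$ with $\mathrm{KNt}(y)\le n^\delta$.*

This answers both questions positively for infinitely many lengths. To our knowledge, no polynomial saving in the exponent was known for either.

**Corollary 3** *There is a deterministic learner for Kolmogorov-easy circuit expressions that runs in time $2^{O(n^{0.79})}$ and is correct on all targets for infinitely many $n$. It makes one round of NP queries, followed by one round of polynomially many membership queries. If the targets are boolean formulas, or circuits with $O(n)$ gates, time $2^{O(\sqrt{n\log n})}$ suffices.*

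**Corollary 4** *Assume E=NE. For each nondeterministic multitape machine with running time $t=2^{cn}$, there is a deterministic algorithm with running time $2^{O(\sqrt t\log t)}$ that, for infinitely many $n$, finds an accepting computation on every accepted input of length $n$.*

**Proof of the corollaries:** Consider the question whether program $\Pi$ has an accepting computation of at most $t$ steps whose output has a given symbol, possibly blank, in position $i$. With numbers in binary this is an NE problem. The answers to $2^{O(s)}$ instances of length $O(s)$, all known in advance, determine the list of strings with $\mathrm{KNt}\le s$. So this list can be computed in time $2^{O(s)}$ with one round of padded NP queries, or with no oracle if E=NE.

For two possible targets and a length $i\le n$, form the circuit that tests whether exactly one of them accepts the first $i$ of its $n$ input bits. Among the satisfiable circuits of this form, let $C_n$ be one whose simplest solution has the largest KNt. (If there is none, take a trivial circuit.) Apply Theorem 2(b). For infinitely many $n$, every two inequivalent targets are separated by a prefix of a string with $\mathrm{KNt}\le n^{0.79}$.

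The learner lists these strings and selects one separating prefix for each pair that has one. It queries the selected words and outputs any consistent candidate. For formulas, balance them and use part (a). For circuits with $O(n)$ gates, introduce a variable for each gate and use part (a).

For Corollary 4, encode the accepting computations on an input by a CNF with $O(t\log t)$ variables and literals [Coo88], padded to $\Theta(t\log t)$ variables. These formulas are Kolmogorov-easy and have logarithmic depth. Apply part (a) to the worst accepted input of each length, and search the list. □

The idea behind Theorem 2 is as follows. Suppose that a large circuit has no simple solution. Then its solutions attain many random hash values but avoid the easily computed ones. Exhibiting a solution is therefore evidence that a proposed value of an easy function is wrong. In this way a nondeterministic program can evaluate, by elimination, the polynomials of a sum-check for a smaller circuit. That yields a simple solution of the smaller circuit.

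Learning such polynomials one after another from a distinguisher is the method of [IW01, TV07], extended to layered circuits in [CT21]. Our distinguisher can certify only its positive answers, so the program must be given some statistics on trust, as in [FF93]. The new point is that a sublinear number of trusted bits suffices for the entire sum-check.

We use three known tools.

- *Linear extractors* [Tre01, RRV02]. For $b\le N$ and $0<\mu<1/2$ there are maps $\mathrm{Ext}_e:\{0,1\}^N\to\{0,1\}^b$, linear over GF(2) and computable in time $\mathrm{poly}(N/\mu)$, with seeds $e$ of length $d=\log^{O(1)}(N/\mu)$. There is a bound $\kappa=O(b+d)$ such that, if $y$ is uniform in a set of size at least $2^\kappa$, the statistical distance of $\mathrm{Ext}_e(y)$ from uniform is at most $\mu$ on average over $e$.

- *List decoding* [Sud97], in the form stated in [STV01]. Given $\nu$ distinct points of $F\times F$, where $F$ is a finite field, and $A>\sqrt{2D\nu}$, at most $2\nu/A$ polynomials of degree at most $D$ pass through $A$ or more of the points. They can be listed in time $\mathrm{poly}(\nu,|F|)$.

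- *Fingerprints*, as used in [BFL01], in the following form.

**Lemma 5** *If $X\subseteq\{0,1\}^N$ has at most $2^\kappa$ elements and is accepted in time $t$ by a nondeterministic program of length $\ell$, then each $y\in X$ has $\mathrm{KNt}(y)=O(\kappa+\ell+\log t+\log N)$.*

**Proof:** Read strings as integers. The product of $|y-y'|$ over the other $y'\in X$ has fewer than $N2^\kappa$ prime factors. So some prime of $O(\kappa+\log N)$ bits does not divide it. Given that prime and the residue of $y$, guess a member of $X$ with this residue. □

We now fix notation. Let $C$ be a satisfiable Kolmogorov-easy circuit of binary NAND gates with $n$ inputs, where $n$ is large. Let $y^*$ be its lexicographically first solution. Let $k$ satisfy $n^{\Omega(1)}\le k\le n$, and call a computation *fast* if it takes time $2^{O(k)}$. Put $h=\lceil n/k\rceil$ and $v=2h$. Let $F$ be the field of size $q=2^{ck}$, for a sufficiently large integer constant $c$. All easy circuits and numerical parameters below are specified by $O(\log n)$ bits, which our programs tacitly include.

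The next lemma is the arithmetization of [LFKN92, She92], applied to blocks of $k$ variables.

**Lemma 6** *There are polynomials $P_1,\dots,P_r:F^v\to F$, with $r=n^{O(1)}$ and total degree at most $\Delta=2^{O(k)}$, where $\Delta$ is independent of $c$, such that:*

*(i) $P_j$ can be evaluated fast with oracles for $P_1,\dots,P_{j-1}$;*

*(ii) with oracles for all the $P_j$ and a random $\xi\in F^h$, a fast algorithm finds $y^*$ with probability at least $0.99$.*

*If $C$ has depth $O(k)$, one can take $r=h+1$.*

**Proof:** Identify a set $H\subset F$ with $\{0,1\}^k$, and write $[a]$ for the integer represented by $a\in H$. After adding dummy inputs, assignments are points of $H^h$. For each gate $g$ we define a polynomial $W_g(x_1,\dots,x_h)$ that agrees with $g$ on $H^h$. For an input bit, take a polynomial of degree below $2^k$ in the appropriate variable. For a gate with inputs $g',g''$, start from $1-W_{g'}W_{g''}$.

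If the depth is $O(k)$, let this be $W_g$. The output polynomial $W$ then has degree $2^{O(k)}$ and can be evaluated fast, gate by gate.

For arbitrary depth, apply in turn, for $i=1,\dots,h$, the operation
$$P(x)\ \longmapsto\ \sum_{a\in H}B_a(x_i)\,P(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_h),$$
where the $B_a$ are the Lagrange polynomials of $H$. The operation preserves values on $H^h$ and reduces the degree in $x_i$ below $2^k$. Let $W_g$ be the result, and include all intermediate polynomials in the list. Their individual degrees are below $2^{k+1}$.

In both cases, end the list with $V_h,\dots,V_0$, where $V_h(x,\xi)=W(x)$ and
$$V_{i-1}(x,\xi)=\sum_{a\in H}\xi_i^{[a]}\,V_i(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_h,\xi).$$
Property (i) is clear.

The polynomial $V_i$ does not depend on $x_{i+1},\dots,x_h$. When $x_1,\dots,x_i$ are fixed in $H$, it has a distinct monomial in $\xi$ for each satisfying extension. Choose the blocks in order, always taking the least value that makes $V_i$ nonzero at $\xi$. This gives $y^*$ unless one of $h$ fixed nonzero polynomials of degree at most $h2^k$ vanishes at $\xi$. That has probability at most $h^22^k/q<0.01$. □

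We call the indices $j$ *layers*. By (i), the complete tables of all layers can be computed deterministically in time $2^{O(n)}$.

Fix $1\le b\le k$ and $0<\varepsilon<1$ with $1/\varepsilon=n^{O(1)}$. Our choice of $c$ ensures that
$$q-1\ge 2^{12}\Delta2^b/\varepsilon^4.$$
Let $\pi:F\to\{0,1\}^b$ take the first $b$ coordinates over GF(2). For $z=(x,u)\in F^v\times F$, put
$$f_j(z)=\pi(u\,P_j(x)).$$

For a table $\sigma:F^*\times F\times\{0,1\}^b\to[0,1]$, let $\bar\sigma$ be its mean. For a univariate polynomial $g$, put
$$\sigma[g]=\mathbb E_{\lambda,u}\,\sigma(\lambda,u,\pi(u\,g(\lambda))).$$
Let $\mathcal L(\sigma)$ be the set of $g$ of degree at most $2\Delta$ with $\sigma[g]\le\bar\sigma-\varepsilon/2$.

**Lemma 7** *The set $\mathcal L(\sigma)$ has at most $128\cdot2^b/\varepsilon^3$ elements and can be computed fast from $\sigma$.*

**Proof:** For $\beta\in F$ define
$$\psi_\lambda(\beta)=\mathbb E_{u,\tau}\,\sigma(\lambda,u,\tau)-\mathbb E_u\,\sigma(\lambda,u,\pi(u\beta)).$$
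Taking the Fourier expansion of $\sigma$ in $\tau$ gives
$$\psi_\lambda(\beta)=-\sum_{\chi\ne0}\mathbb E_u\big[\hat\sigma_\chi(\lambda,u)(-1)^{\chi\cdot\pi(u\beta)}\big].$$
For fixed $\chi\ne0$, the functions $u\mapsto(-1)^{\chi\cdot\pi(u\beta)}$, for $\beta\in F$, are the distinct additive characters of $F$. By Cauchy–Schwarz and Parseval,
$$\sum_\beta\psi_\lambda(\beta)^2\le2^b\sum_\chi\mathbb E_u\,\hat\sigma_\chi(\lambda,u)^2\le2^b.$$
So at most $\nu=16(q-1)2^b/\varepsilon^2$ points $(\lambda,\beta)$ satisfy $\psi_\lambda(\beta)\ge\varepsilon/4$.

If $g\in\mathcal L(\sigma)$, then $\mathbb E_\lambda\psi_\lambda(g(\lambda))\ge\varepsilon/2$. Since $\psi_\lambda\le1$, the polynomial $g$ passes through at least $A=\varepsilon(q-1)/4$ of these points. We have $A^2>4\Delta\nu$, so list decoding applies and returns at most $2\nu/A$ candidates. Check each of them. □

A *test* for layer $j$ consists of a threshold $\theta_j$ and nondeterministic circuits $T_\rho(z,\tau)$. The string $\rho$ has length $n^{O(1)}$, and each circuit has $n^{O(1)}$ nondeterministic bits. For uniform $\rho,z,\tau$ we require
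$$\Pr[T_\rho(z,f_j(z))\text{ accepts}]\le\theta_j,\qquad \Pr[T_\rho(z,\tau)\text{ accepts}]\ge\theta_j+\varepsilon.$$
A collection of tests has *advice* $\ell$ if one fast program of length $\ell$ computes $\theta_j$ and $T_\rho$ from $j$, $\rho$ and oracles for $P_1,\dots,P_j$.

A *hard family* is a Kolmogorov-easy sequence of nondeterministic circuits $(D_m)_{m\in\mathcal N}$ with the following property, for some constant $\delta>0$ and all large $m$. The circuit $D_m$ accepts a nonempty subset of $\{0,1\}^m$, and every string it accepts has $\mathrm{KNt}\ge m^\delta$.

**Lemma 8** *Suppose that a hard family exists, and that layers $1,\dots,r'$ have tests with advice $\ell=n^{O(1)}$. Then a fast nondeterministic program of length $O(\ell+\log n)$ produces $P_j(x)$ on every input $(j,x)$ with $j\le\min(r'+1,r)$. If $r'=r$, then $\mathrm{KNt}(y^*)=O(\ell+k)$.*

**Proof:** We first allow random coins, and then remove them.

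*The coins.* Let $K$ be a sufficiently large polynomial in $n$. For each $j\le r'$, choose strings $\rho_1,\dots,\rho_K$ and $K$ triples $(a,a',\lambda_0)\in F^v\times F^v\times F^*$. Also choose the point $\xi$ of Lemma 6. This takes $R=n^{O(1)}$ coins; the negligible error in sampling from $F^*$ does not affect the bounds below.

Fix $j$, and let $\varphi(z,\tau)$ be the fraction of the circuits $T_{\rho_i}$ that accept $(z,\tau)$. By Hoeffding's inequality, except with probability $2^{-n}$,
$$\mathbb E_z\,\varphi(z,f_j(z))\le\theta_j+\varepsilon/8,\qquad \mathbb E_{z,\tau}\,\varphi(z,\tau)\ge\theta_j+7\varepsilon/8.$$
Assume that these inequalities hold.

For a point $x$ and a triple, let $\Gamma(\lambda)=x+\lambda a''+\lambda^2a'$, with $a''$ chosen so that $\Gamma(\lambda_0)=a$. Put $g^*=P_j\circ\Gamma$ and $\sigma(\lambda,u,\tau)=\varphi((\Gamma(\lambda),u),\tau)$. Say that the triple *suits* $x$ if:

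1. $\sigma[g^*]\le\theta_j+\varepsilon/4$ and $\bar\sigma\ge\theta_j+3\varepsilon/4$;
2. no $g\in\mathcal L(\sigma)$ other than $g^*$ satisfies $g(\lambda_0)=g^*(\lambda_0)$.

For fixed $x$, the pair $(a'',a')$ is uniform and independent of $\lambda_0$. Hence the points $\Gamma(\lambda)$, $\lambda\ne0$, are uniform and pairwise independent. By Chebyshev's inequality, condition 1 fails with probability at most $32/((q-1)\varepsilon^2)$. Given $\Gamma$, the list $\mathcal L(\sigma)$ is fixed and $\lambda_0$ is still uniform. So condition 2 fails with probability at most $2\Delta|\mathcal L(\sigma)|/(q-1)$. By Lemma 7 these probabilities sum to less than $1/10$.

Call the coins *good* if $\xi$ leads to $y^*$ and, for every $j\le r'$ and every $x$, more than half of the triples of layer $j$ suit $x$. There are $2^{O(n)}$ pairs $(j,x)$. Hoeffding's inequality and a union bound show that the coins are good with probability at least $9/10$. By exhaustive search, a program of length $O(\ell+\log n)$ decides goodness in time $2^{n^{O(1)}}$.

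*Evaluating one layer.* Suppose that the coins are good, and that $\theta_j$, the circuits $T_{\rho_i}$ and the $K$ values $P_j(a)$ have been stored. Given $x$ and a triple, proceed as follows.

- Guess some tuples $(i,\lambda,u,\tau)$ such that $T_{\rho_i}$ accepts $((\Gamma(\lambda),u),\tau)$, together with certificates. Counting only these gives a table $\sigma'\le\sigma$.
- Reject unless the mean of $\sigma'$ is at least $\theta_j+3\varepsilon/4$.
- Reject unless exactly one $g\in\mathcal L(\sigma')$ satisfies $g(\lambda_0)=P_j(a)$. Output $g(0)$.

Suppose that the triple suits $x$. Every guess satisfies $\sigma'[g^*]\le\theta_j+\varepsilon/4$, so passing the check on the mean forces $g^*\in\mathcal L(\sigma')$. Since $g^*(\lambda_0)=P_j(a)$, the only possible output is $g^*(0)=P_j(x)$. The guess $\sigma'=\sigma$ passes both checks.

Now require the same output from more than half of the triples. This gives a fast procedure that produces $P_j(x)$ for every $x$. It uses only the stored data and calls no earlier layer.

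*Evaluating all layers.* Treat $j=1,\dots,r'$ in order. Lemma 6(i) and the procedures for earlier layers let us evaluate $P_j$. So we can compute and store the data for layer $j$. Each stage is fast, and the times of the stages add. Finally, Lemma 6 gives the values of $P_{r'+1}$, or gives $y^*$ if $r'=r$. A clock keeps the program fast on coins that are not good.

*Removing the coins.* We use a complex witness as a source of randomness, in the spirit of [IKW02]. Take $M\in\mathcal N$ with $M=\Theta(n^{c'})$, and an extractor from $M$ bits to $R$ bits with error $1/10$. Call $y\in\{0,1\}^M$ *poor* if $\mathrm{Ext}_e(y)$ is good for at most half of the seeds $e$. There are fewer than $2^\kappa$ poor strings. Otherwise a random poor string and a random seed would give good coins with probability at least $8/10$.

By Lemma 5, any poor string accepted by $D_M$ has $\mathrm{KNt}\le n^{O(1)}+\log^{O(1)}M$, where the exponents do not depend on $c'$. For large $c'$ this is below $M^\delta$. So $D_M$ accepts no poor string.

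The final program guesses a string $y$ accepted by $D_M$ and a set containing more than half of the seeds. For each of these seeds it runs the above with coins $\mathrm{Ext}_e(y)$, and it requires a common output. Every such set contains a seed giving good coins, and some such set contains only those seeds. So the program produces the correct value. There are $2^{\log^{O(1)}n}$ seeds, so it is fast. □

It remains to construct tests with little advice. Both parts of Theorem 2 use the designs of [NW94]. Suppose that $v=n^{\Omega(1)}$ and $L=n^{O(1)}$. Take graphs of distinct constant-degree polynomials over a prime field of size $\Theta(v)$, restricted to $v+1$ arguments. This gives sets $I_1,\dots,I_L$ of size $v+1$, in a universe of size $O(v^2)$, with pairwise intersections of size $O(1)$.

A *design seed* $\zeta$ assigns an element of $F$ to each point of this universe, and so has $O(n^2/k)$ bits. Write $z_i\in F^{v+1}$ for its restriction to $I_i$. Once $\zeta$ is fixed outside $I_i$, each other $z_l$ takes only $q^{O(1)}$ values as $z_i$ varies. Thus $f_j(z_l)$ can be tabulated fast with an oracle for $P_j$.

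**Proof of Theorem 2(a):** If infinitely many $C_n$ have a solution with $\mathrm{KNt}\le\sqrt n$, we are done. Otherwise $(C_n)$ is a hard family with exponent $1/2$. Take any large $n\in\mathcal N$, and put $C=C_n$, $k=\lceil\sqrt{n\log n}\rceil$, $b=1$ and $r=h+1$. Choose $N\in\mathcal N$ with $N=\Theta(n^4)$, and let $S$ be the set of solutions of $C_N$. Each has $\mathrm{KNt}=\Omega(n^2)$.

Choose $m$ with $2^{m-2}\le|S|\le2^{m-1}$. A string of length $L=m(N+1)$ describes an affine map from $\{0,1\}^N$ to $\{0,1\}^m$. By pairwise independence, a random such map sends exactly one element of $S$ to zero with probability at least $1/8$ [VV86].

Fix a layer $j$. No string $(f_j(z_1),\dots,f_j(z_L))$ isolates a solution in this way. Otherwise $\zeta$, $j$ and the tables would give that solution complexity $O(n^2/k+n)=o(n^2)$.

Consider the two NP events that at least one, and that at least two, elements of $S$ are sent to zero. For one of them, the probabilities under the uniform and the generated distribution differ by at least $1/16$. Let $w_i$ be the probability of that event when the first $i$ bits are generated and the rest are uniform. Then $|w_i-w_{i-1}|\ge1/(16L)$ for some $i$.

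Let $\rho$ consist of $\zeta$ outside $I_i$ and the last $L-i$ bits. The circuit $T_\rho(z,\tau)$ sets $z_i=z$ and looks up the first $i-1$ bits in tables. It puts $\tau$ in position $i$ if $w_i<w_{i-1}$, and $1-\tau$ otherwise. It then checks the event nondeterministically.

For uniform $\tau$ this accepts with probability $w_{i-1}$. For $\tau=f_j(z)$ it accepts with probability $w_i$ or $2w_{i-1}-w_i$, respectively. In both cases the latter is smaller than $w_{i-1}$ by at least $1/(16L)$. Put $\varepsilon=1/(32L)$, and round the smaller probability up to a multiple $\theta_j$ of $\varepsilon$. This is a test for layer $j$.

The event, the position, the sign and the threshold take $O(\log n)$ bits per layer. The advice is therefore $O(r\log n)=O(k)$, and Lemma 8 gives $\mathrm{KNt}(y^*)=O(k)$. □

A deep circuit may have far more than $n$ layers, so even one bit per layer is too much. The next lemma makes many layers share one test.

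**Lemma 9** *Let $L=n^{O(1)}$ and $\varepsilon=1/(4L)$. Suppose that each sequence $\alpha$ of at most $L$ layers is assigned a number $p(\alpha)$, with $p(\emptyset)=1$. Suppose that for $|\alpha|<L$ there are circuits $T^\alpha_\rho$ of the form required for a test, constructible fast from $\alpha$, $\rho$ and oracles for the layers in $\alpha$, such that for all $j$*
$$\Pr[T^\alpha_\rho(z,f_j(z))\text{ accepts}]=p(\alpha j),\qquad \Pr[T^\alpha_\rho(z,\tau)\text{ accepts}]\ge p(\alpha)-\varepsilon.$$
*Then one of the following holds, in both cases with advice $O(L\log n)$:*

*(i) all layers have tests;*

*(ii) there is a nondecreasing $\alpha$ of length $L$ with $p(\alpha)\ge1/2$, and all layers below its last entry have tests.*

**Proof:** Start with $\alpha$ empty. For $j=1,\dots,r$, keep appending $j$ as long as $p(\alpha j)\ge1-2(|\alpha|+1)\varepsilon$. Stop altogether if the length reaches $L$. Throughout, $p(\alpha)\ge1-2|\alpha|\varepsilon\ge1/2$.

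Suppose that the process leaves layer $j$ because the condition fails, and let $\alpha_j$ be the sequence at that moment. Put $\theta_j=1-2(|\alpha_j|+1)\varepsilon$. Then $p(\alpha_jj)<\theta_j$ and $p(\alpha_j)-\varepsilon\ge\theta_j+\varepsilon$. So $T^{\alpha_j}$ and $\theta_j$ form a test for layer $j$.

The sequence $\alpha_j$ consists of the entries of the final sequence that are at most $j$. Hence the final sequence serves as advice for all these tests. □

We keep $L$ small by making each entry of $\alpha$ impose $k$ independent linear equations on a witness.

**Proof of Theorem 2(b):** We may assume $\delta<1$. Suppose that the claim fails, so that $(C_n)$ is a hard family with exponent $\delta$. Since $\delta(1+2\delta)>2$, we can choose $\gamma<\delta$ with $2\gamma\delta>2-\gamma$.

Take a large $n\in\mathcal N$, and put $C=C_n$ and $k=b=\lceil n^\gamma\rceil$. Choose $N\in\mathcal N$ with $N=\Theta(n^{2\gamma})$, and let $S$ be the set of solutions of $C_N$. Put $L=\lfloor N/k\rfloor+1$ and $\varepsilon=1/(4L)$. Take a linear extractor from $N$ bits to $k$ bits with error $\varepsilon/2$.

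Choose a design seed $\zeta$ and extractor seeds $e_1,\dots,e_L$ at random. The *cell* of $\alpha=(j_1,\dots,j_i)$ is
$$\{y\in S:\ \mathrm{Ext}_{e_l}(y)=f_{j_l}(z_l)\text{ for }l=1,\dots,i\}.$$
Call $\alpha$ *alive* if its cell is nonempty and the $ik$ linear forms in these equations are independent. Let $p(\alpha)$ be the probability of this event.

A cell is decided in time $2^{O(n)}$ by a program of length $O(n^2/k)+L\log^{O(1)}n$. If a nonempty cell had fewer than $2^\kappa$ elements, where $\kappa=O(k)$ is the bound for the extractor, Lemma 5 would give a solution of complexity $O(n^{2-\gamma})=o(N^\delta)$. So the extractor applies to every nonempty cell.

For $|\alpha|=i<L$, let $\rho$ consist of the extractor seeds and of $\zeta$ outside $I_{i+1}$. The circuit $T^\alpha_\rho(z,\tau)$ sets $z_{i+1}=z$. It accepts if the forms of $\mathrm{Ext}_{e_1},\dots,\mathrm{Ext}_{e_{i+1}}$ are independent and some $y$ in the cell satisfies $\mathrm{Ext}_{e_{i+1}}(y)=\tau$. By the design property it can be constructed fast. For $\tau=f_j(z)$ it accepts with probability exactly $p(\alpha j)$.

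For uniform $\tau$, fix $\zeta,e_1,\dots,e_i$ so that $\alpha$ is alive. For $e=e_{i+1}$, let $\mu_e$ be the distance from uniform of $\mathrm{Ext}_e$ applied to a random element of the cell. There are two cases.

- If all the forms are independent, at most a fraction $\mu_e$ of the strings $\tau$ is rejected.
- Otherwise a nonzero combination of the new forms is a combination of the old ones. It is then constant on the cell, so $\mu_e\ge1/2$.

The rejection probability is thus at most $2\,\mathbb E_e\mu_e\le\varepsilon$, and Lemma 9 applies.

Its second alternative is impossible, because $Lk>N$ forms in $N$ variables cannot be independent. By Lemma 8,
$$\mathrm{KNt}(y^*)=O(k+L\log n)=O(n^\gamma\log n)<n^\delta,$$
a contradiction. □

Theorem 2(b) applies to every set in P that has strings of all large lengths. Can anything be said about sets in NP, whose certificates may be much longer than their members?

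This bears on the problem MKNtP of deciding whether $\mathrm{KNt}(y)\le s$. It is known to lie outside NP∩coNP [AKRR11], and even outside $\mathrm{NTIME}[2^{\eta n}]\cap\mathrm{coNTIME}[2^{\eta n}]$ for some $\eta>0$ [GHL+26]. Those results concern certificates for both answers. The second alternative of Lemma 9 lets us rule out certificates for high complexity alone.

**Theorem 10** *If $A\in\mathrm{NP}$ has strings of all large lengths, then for some $\eta>0$ it contains infinitely many $y$ with $\mathrm{KNt}(y)\le|y|-|y|^\eta$. In particular, $\mathrm{MKNtP}\notin\mathrm{coNP}$.*

**Proof:** Let members of length $m$ have certificates of length $m^a$, for an integer $a\ge1$, and put $\eta=1/(6a)$. Suppose that the claim fails. Then the circuits for $A$ form a hard family.

Take a large $m$, and let $C$ check a string of length $m$ together with its certificate, so that $n=m+m^a$. Put $k=b=L=\lceil m^{1/3}\rceil$, $\varepsilon=1/(4L)$ and $N=n^3$. A point $z\in F^{v+1}$ has $s=O(n)$ bits. Take a linear extractor from $N$ bits to $s+k$ bits with error $\varepsilon/2$.

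This time choose $z_1,\dots,z_L$ independently, along with seeds $e_1,\dots,e_L$. The cell of $\alpha=(j_1,\dots,j_i)$ is
$$\{y\in A\cap\{0,1\}^N:\ \mathrm{Ext}_{e_l}(y)=(z_l,f_{j_l}(z_l))\text{ for }l=1,\dots,i\}.$$
Define *alive* and $p(\alpha)$ as before, now with $i(s+k)$ forms.

A cell is accepted in nondeterministic polynomial time, given its seeds and right-hand sides. These take $O(Ln)=o(N)$ bits, and $\kappa=O(n)$. Every member of the cell has complexity above $N-N^\eta$. So by Lemma 5 every nonempty cell has at least $2^\kappa$ elements.

Let $\rho=(z_1,\dots,z_i,e_1,\dots,e_{i+1})$. Let $T^\alpha_\rho(z,\tau)$ accept if the forms of these $i+1$ seeds are independent and some $y$ in the cell satisfies $\mathrm{Ext}_{e_{i+1}}(y)=(z,\tau)$. The calculation in the previous proof, with the uniform pair $(z,\tau)$ in place of $\tau$, shows that Lemma 9 applies.

In case (i), Lemma 8 gives $\mathrm{KNt}(y^*)=O(m^{1/3}\log m)$. The first $m$ bits of $y^*$ belong to $A$ and obey the same bound, a contradiction.

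In case (ii), fix a choice for which the sequence $\alpha$ of length $L$ is alive, and take $y$ in its cell. By Lemma 8, a fast program of length $O(L\log n)$ evaluates all layers that occur in $\alpha$. Describe $y$ by:

- that program, $\alpha$ and the extractor seeds, in self-delimiting form, using $L\log^{O(1)}n$ bits;
- the points $z_1,\dots,z_L$, using $Ls$ bits;
- the $N-L(s+k)$ coordinates of $y$ left free by Gaussian elimination on the equations of the cell.

A fast nondeterministic program now produces the right-hand sides and solves for $y$. Therefore
$$\mathrm{KNt}(y)\le N-Lk+L\log^{O(1)}n+O(k)\le N-\tfrac12m^{2/3}.$$
Since $N^\eta=O(m^{1/2})$, this is again a contradiction.

Finally, each program produces at most one string, so $\{y:\mathrm{KNt}(y)\ge|y|\}$ has strings of every length. By the first part this set is not in NP. It would be in NP if MKNtP were in coNP. □

We close with the limits of these results. They give neither polynomial time nor all input lengths, so the question whether E=NE implies Q remains open. By [IT89], a positive answer must use a technique that does not relativize. The arguments here use one in a single place: Lemma 6 arithmetizes the gates of the circuit, and does not extend to oracle gates.
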